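\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\allowdisplaybreaks
\renewcommand\thesection{\arabic{section}}
\renewcommand\thesubsectiondis{\thesection.\arabic{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}\def\P{\mathbb P}\def\F{\mathcal F}\def\G{\mathcal G}
\def\X{\mathscr X}\def\Y{\mathscr Y}\def\W{\mathscr W}\def\HH{\mathscr H}
\def\tr{\operatorname{tr}}

\begin{document}

\title{Decentralized Online Learning for Random Inverse Problems with Ergodic Data:\\ A Necessary and Sufficient Trace Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
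We determine when the consensus plus innovations algorithm solves a linear inverse problem in a Hilbert space whose random forward operators are only known to be ergodic. Let $R$ be the mean Gram operator of the network, let the digraph be strongly connected, and let the innovation gain be of order $k^{-\theta}$, $1/2<\theta\le1$. We prove that the algorithm is mean square and almost surely strongly consistent for every bounded stationary ergodic sequence of operators with mean Gram operator $R$ if and only if $R$ is injective and has finite trace. No mixing rate, spectral gap, regularization or source condition is used, and the sufficiency extends to asymptotically mean stationary data. For every $R$ of infinite trace, including the identity, the algorithm can fail on noise-free data. In a reproducing kernel Hilbert space (RKHS) with a bounded kernel the trace is always finite. Hence, on stationary ergodic inputs, the unregularized kernel algorithm is consistent whenever the unknown function is identifiable at all.
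\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} reconstruction problems are solved from a stream of measurements
\[
y(k)=H(k)f_0+v(k),\quad k\ge0,
\]
where $f_0$ lies in a Hilbert space and the forward operator $H(k)$ changes at random. In kernel regression, for instance, $H(k)$ evaluates a function at the current input. The inputs are often states of a Markov chain or a dynamical system, and they may be collected by several nodes, none of which can identify $f_0$ alone. The basic statistical hypothesis for such a stream is ergodicity. We ask whether it suffices for online learning.

For i.i.d. data, online learning in RKHS is well understood (\cite{YP}--\cite{DB}). For dependent data, Smale and Zhou (\cite{SZ}) treated a regularized algorithm when the input marginals converge exponentially fast. Roy and Saminger-Platz (\cite{RS}) treated strongly convex quadratic losses and Markov chains with prescribed mixing rates. Without mixing rates, the classical theorems of Gy\"orfi (\cite{Gy}) and Walk and Zsid\'o (\cite{WZ}) on linear stochastic approximation concern the well-posed case, in which the mean operator has a bounded inverse.

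Zhang \emph{et al.} (\cite{ZLCL}) formulated random inverse problems over graphs and carried the consensus plus innovations algorithm of \cite{KMR} over to Hilbert spaces. They proved consistency under an infinite-dimensional persistence of excitation condition. For bounded i.i.d. operators it says that $R=\E[H^*(0)H(0)]$ is injective. In general it requires the Gram operator of a time window, conditioned on the past, to converge to a deterministic operator. This excludes most stationary Markov inputs, whose conditional distribution keeps depending on the current state. Chen \emph{et al.} (\cite{CLZ}) replaced convergence by a strictly positive lower bound, for a centralized algorithm with Tikhonov regularization and a slowly varying regularization path.

The obstacle is that in infinite dimensions an error can drift through infinitely many directions while losing almost none of its norm. This is why products of projections may diverge (\cite{Pa}, \cite{KM}). To our knowledge, the following questions have been open for ill-posed problems, even with a single node.
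\begin{itemize}
\item Is the unregularized algorithm with vanishing gains consistent in RKHS for all stationary ergodic inputs that identify $f_0$?
\item For general forward operators, for which $R$ can independence be replaced by ergodicity?
\end{itemize}

We answer both. The answer to the first is yes (Corollary \ref{cor}). The answer to the second is: exactly for the injective $R$ of finite trace (Theorem \ref{thm:iff}). The sufficiency also holds for a large class of non-stationary data, over unbalanced digraphs, and with noise that depends on the forward operators (Theorem \ref{thm:net}).

These results do not follow from the law of large numbers for the Gram operators. Even their convergence to $R$ in trace norm does not give consistency (Remark \ref{rem:lln}). Our proof starts a copy of the error recursion at every instant and bounds the covariance of all copies together. A finite trace makes this covariance small on average, and stationarity passes the bound to each copy. The difficulty is that copies of different ages use different gains. We replace the age by the distance in a random dyadic grid, so that the copies merge into groups with a common gain, and we show that the bound survives each merger. The gain $1/k$ is a borderline case, which we handle with a reverse martingale.

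Several tools are borrowed. The energy inequality in Lemma \ref{lem:action} is the $H^\infty$ inequality for the least mean square algorithm (\cite{HSK}). Random dyadic grids come from harmonic analysis (\cite{NTV}), and the comparison of ergodic averages with reverse martingales comes from \cite{JKRW}. The counterexamples use slow transport, as in \cite{Pa}, \cite{KM}, and the generating functions with which Kwapie\'n and Mycielski (\cite{KwM}) analyzed the Kaczmarz algorithm on unitary orbits.

Section 2 gives the model and the algorithm, Section 3 the main results, Section 4 the application to RKHS, and Section 5 the conclusions. The theorems and the corollary are proved in Appendix A, and the lemmas in Appendices B and C.

We use the following notation. Hilbert spaces are real and separable, and operators are bounded. For self-adjoint $T$, $T\ge0$ means that $T$ is positive, and $T>0$ that it is positive and injective. The trace is $\tr$, and the Hilbert--Schmidt norm and inner product are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$. Random operators are measurable for the strong operator topology, and $\E[T]x=\E[Tx]$. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants. Intervals of time are intervals of integers.

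\section{Online Learning over Graphs}

\subsection{Measurement Model}
Let $\G$ be a digraph on the nodes $1,\dots,N$ with weights $a_{ij}\ge0$ and $a_{ii}=0$. Node $i$ receives from node $j$ if $a_{ij}>0$. The Laplacian matrix is $\mathcal L_\G=\operatorname{diag}\{\sum_ja_{ij}\}-[a_{ij}]$. The case $N=1$ is allowed. Node $i$ observes $H_i(k)$ and
\begin{equation}\label{model}
y_i(k)=H_i(k)f_0+v_i(k),\quad k\ge0,
\end{equation}
where $f_0$ is an unknown element of a Hilbert space $\X$, and $H_i(k)$ is a random operator from $\X$ to a Hilbert space $\Y_i$. Let $H(k):\X\to\bigoplus_i\Y_i$ and $v(k)$ be the stacked operator and noise. The Gram operator of the network is
\[
A(k)=H^*(k)H(k)=\sum_{i=1}^NH_i^*(k)H_i(k).
\]

\subsection{Learning Algorithm}
We study the algorithm of \cite{ZLCL},
\begin{equation}\label{alg}
f_i(k+1)=f_i(k)+a(k)H_i^*(k)\big(y_i(k)-H_i(k)f_i(k)\big)+b(k)\sum_{j=1}^Na_{ij}\big(f_j(k)-f_i(k)\big),
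\end{equation}
with positive deterministic gains. We call it \emph{consistent} if, for every $f_0$ and all deterministic initial values, $\|f_i(k)-f_0\|\to0$ in mean square and almost surely for every $i$.

\section{Convergence Analysis}

\subsection{Asymptotic Stability of Ergodic Operator Products}
We first describe stability in a way that does not depend on the exact values of the gains.

\begin{definition}\label{def}
Let $A_k=H_k^*H_k$, $k\ge0$, be operators on $\X$, let $a=\{a_k\}$ be positive numbers, and put $J_k(\alpha)=(I+\alpha A_k)^{-1}$. The sequence $\{A_k\}$ is \emph{$a$-stable} if
\[
\lim_{n\to\infty}\|J_n(a_n)\cdots J_m(a_m)x\|=0,\quad\forall\ m\ge0,\ x\in\X.
\]
A path $\{z_k,k\ge m\}$ in $\X$ has \emph{finite $a$-action} if there are vectors $u_k,d_k$ such that
\begin{equation}\label{action}
z_{k+1}=z_k+H_k^*u_k+d_k,\qquad\sum_{k\ge m}\Big(a_k\|H_kz_{k+1}\|^2+\frac{\|u_k\|^2}{a_k}+\|d_k\|\Big)<\infty.
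\end{equation}
\end{definition}

\begin{lemma}\label{lem:action}
For any factorization $A_k=H_k^*H_k$, the following are equivalent:
\begin{itemize}
\item[(i)] $\{A_k\}$ is $a$-stable;
\item[(ii)] every path of finite $a$-action converges to $0$ in norm.
\end{itemize}
If $a_k\|A_k\|\le1$ for all $k\ge k_0$, they are also equivalent to
\begin{itemize}
\item[(iii)] $(I-a_nA_n)\cdots(I-a_mA_m)x\to0$ for all $m\ge k_0$ and $x\in\X$.
\end{itemize}
In particular, $a$-stability and $a'$-stability coincide if $a_k\asymp a'_k$.
\end{lemma}

The next theorem is the main step of the paper.

\begin{theorem}\label{thm:core}
Let $\{A_k,k\ge0\}$ be a uniformly bounded stationary ergodic sequence of positive operators, and let $a_k\asymp(k+1)^{-\theta}$ with $0<\theta\le1$. If $R=\E[A_0]$ satisfies $R>0$ and $\tr R<\infty$, then $\{A_k\}$ is almost surely $a$-stable.
\end{theorem}

\begin{remark}\label{rem:lln}\rm
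Stationarity cannot be replaced by convergence of $A_k$ to $R$. Let $\dim\X=\infty$, and let $R$ and $a$ be as in Theorem \ref{thm:core}. Choose orthonormal eigenvectors $\phi_j$ of $R$ with eigenvalues at most $8^{-j}$. Cut time into consecutive intervals, on the $j$-th of which the gains sum to $T_j\asymp4^j$. On that interval, move $z_k$ along the unit circle from $\phi_j$ to $\phi_{j+1}$ in angular steps $\pi a_k/(2T_j)$. Put $H_k=(R^{1/2},2^{-j/2}P_k)$, where $P_k$ is the projection onto the span of $z_{k+1}-z_k$. The action on the interval is $O(T_j8^{-j}+2^j/T_j)=O(2^{-j})$. Since $\|z_k\|=1$, the sequence $A_k=R+2^{-j}P_k$ is not $a$-stable, although it tends to $R$ in trace norm.
\end{remark}

\subsection{Consistency of the Decentralized Algorithm}
A random sequence $\{Z(k)\}$ is \emph{asymptotically mean stationary} (AMS) if
\[
\bar\nu(F)=\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\P\big((Z(k),Z(k+1),\dots)\in F\big)
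\]
exists for every measurable set $F$ of sequences. The limit $\bar\nu$ is then a shift-invariant probability measure, called the \emph{stationary mean} (\cite{GK}). Examples are stationary and periodically stationary sequences, positive Harris recurrent Markov chains with any initial law, and measurable functions of these.

\begin{assumption}\label{as1}
The sequence $\{A(k)\}$ is AMS, and there is a constant $\rho$ with $\|H(k)\|\le\rho$ a.s. for all $k$.
\end{assumption}

\begin{assumption}\label{as2}
With $\F(k)=\sigma(H(0),\dots,H(k),v(0),\dots,v(k-1))$, we have $\E[v(k)|\F(k)]=0$ and $\beta_v:=\sup_k\E\|v(k)\|^2<\infty$.
\end{assumption}

\begin{condition}\label{c1}
$a(k)\asymp(k+1)^{-\theta}$ for some $\theta\in(1/2,1]$.
\end{condition}

\begin{condition}\label{c2}
$\inf_kb(k)/a(k)>0$, and $4b(k)\max_i\sum_ja_{ij}\le1$ for all large $k$.
\end{condition}

\begin{theorem}\label{thm:net}
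Let $\G$ be strongly connected, and let Assumptions \ref{as1}--\ref{as2} and Conditions \ref{c1}--\ref{c2} hold. Then the strong limit
\[
R=\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}A(k)
\]
exists almost surely. If $R>0$ and $\tr R<\infty$ almost surely, then the algorithm (\ref{alg}) is consistent.
\end{theorem}

\begin{remark}\rm
The limit $R$ may be random. For stationary ergodic data it is $\E[A(0)]$, and $\tr R=\sum_i\E\|H_i(0)\|_2^2$. Assumption \ref{as2} is weaker than the noise assumptions of \cite{ZLCL}: it allows multiplicative noise, and operators that depend on past noise. Condition \ref{c2} allows both $b(k)=a(k)$ and a small constant consensus gain.
\end{remark}

\subsection{Necessity of the Trace Condition}
For i.i.d. operators no condition on the trace is needed (\cite[Corollary 3.1]{ZLCL}). For ergodic operators it cannot be relaxed for any $R$.

\begin{theorem}\label{thm:iff}
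Let $\G$ be strongly connected, let Conditions \ref{c1}--\ref{c2} hold, and let $R\ge0$ be an operator on $\X$. The following are equivalent:
\begin{itemize}
\item[I.] $R>0$ and $\tr R<\infty$.
\item[II.] The algorithm (\ref{alg}) is consistent for all spaces $\Y_i$, every uniformly bounded stationary ergodic sequence $\{H(k)\}$ with $\E[A(0)]=R$, and every noise satisfying Assumption \ref{as2}.
\end{itemize}
If I fails, there are such a sequence and an $f_0$ for which, with $v(k)\equiv0$ and $f_i(0)=0$,
\[
\P\Big(\lim_{k\to\infty}\|f_i(k)-f_0\|>0\ \text{for all }i\Big)>0.
\]
The sequence can be chosen mixing in the sense of ergodic theory, and to consist of compact operators if $R$ is compact.
\end{theorem}

Thus $R=I$ does not guarantee consistency in infinite dimensions, whereas every injective $R$ with summable eigenvalues does, however fast they decay.

\section{Decentralized Online Learning in RKHS with Ergodic Inputs}
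Let $K$ be a continuous positive definite kernel on a Borel set $\mathcal U\subseteq\mathbb R^d$ with $\sup_xK(x,x)<\infty$. Let $\HH_K$ be its RKHS and $K_x=K(x,\cdot)$. Node $i$ observes an input $x_i(k)\in\mathcal U$ and $y_i(k)=f_0(x_i(k))+v_i(k)$, where $f_0\in\HH_K$. With $H_i(k)f=f(x_i(k))$, the algorithm (\ref{alg}) becomes
\begin{equation}\label{rkhs}
f_i(k+1)=f_i(k)+a(k)\big(y_i(k)-f_i(k)(x_i(k))\big)K_{x_i(k)}+b(k)\sum_ja_{ij}\big(f_j(k)-f_i(k)\big).
\end{equation}

\begin{corollary}\label{cor}
Let $\G$ be strongly connected, and let Assumption \ref{as2} and Conditions \ref{c1}--\ref{c2} hold. Suppose that $\{(x_1(k),\dots,x_N(k))\}$ is AMS with an ergodic stationary mean, under which $x_i(0)$ has the law $\varrho_i$. If
\begin{equation}\label{ident}
\sum_{i=1}^N\int f^2\,\mathrm d\varrho_i>0,\quad\forall\ f\in\HH_K\setminus\{0\},
\end{equation}
then the algorithm (\ref{rkhs}) is consistent in $\HH_K$, and $f_i(k)\to f_0$ uniformly on $\mathcal U$ almost surely. If the inputs are stationary and (\ref{ident}) fails, then no estimator is consistent for every $f_0$.
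\end{corollary}

\begin{remark}\rm
For the Gaussian kernel on $[0,1]$, the elements of $\HH_K$ are restrictions of entire functions. So (\ref{ident}) says that the union of the supports of the $\varrho_i$ is infinite. The corollary therefore covers $N=1$ and $x(k)=x(0)+k\omega\bmod1$, with $\omega$ irrational and $x(0)$ uniform. Here the past determines the future, and the conditional Gram operator of any later window of length $h$ has rank at most $h$. These operators neither converge to a strictly positive operator nor dominate one, so the excitation conditions of \cite{ZLCL} and \cite{CLZ} both fail.
\end{remark}

\section{Conclusions}
For decentralized online learning with gains of order $k^{-\theta}$, ergodicity can replace independence exactly when the mean Gram operator is injective and has finite trace. For bounded kernels, identifiability is the only condition left on stationary ergodic inputs.

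Two questions remain. (i) The proof for $\theta<1$ and the proof for $\theta=1$ are different, and neither covers intermediate gains such as $(\log k)/k$, which \cite{ZLCL} allows under its excitation condition. (ii) We assume uniformly bounded forward operators, and we do not know the weakest moment condition that can replace this.

\appendices
\renewcommand\thesection{\Alph{section}}

\section{Proofs of Theorems and Corollaries in Sections 3--4}

\emph{Proof of Theorem \ref{thm:core}.}
By Lemma \ref{lem:action} we may rescale so that $0\le A_k\le I$, and we may choose any gains of the given order. Extend $\{A_k\}$ to a stationary ergodic sequence indexed by $\mathbb Z$. We use $\Phi_\alpha$, $W_S$ and $\psi$ from Lemma \ref{lem:mono}, and the random grid of Lemma \ref{lem:grid}.

\textbf{Case 1: $\theta<1$.} Take $a_k=(k+1)^{-\theta}$ and put $\alpha_l=2^{-\theta l}$. Let $\ell(m,k)$ be the lowest level at which $m$ and $k$ lie in the same block. Define
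\[
\Psi(n,m)=J_{n-1}(\alpha_{\ell(m,n-1)})\cdots J_m(\alpha_{\ell(m,m)}),\quad n>m.
\]

\emph{Step 1: a covariance bound.} We claim that every block $S=[p,q)$ of level $l$ satisfies
\begin{equation}\label{merge}
C_S:=\sum_{m\in S}\Psi(q,m)A_m\Psi^*(q,m)\le W_S(\alpha_l).
\end{equation}
For $l=0$ equality holds. Let $l\ge1$, let $S'=[p,r)$ and $S''=[r,q)$ be the halves of $S$, and put $\Phi=\Phi_{\alpha_l}(q,r)$. We have $\ell(m,k)=l$ for $m\in S'$ and $k\in S''$. By induction and Lemma \ref{lem:mono}, $C_{S'}\le W_{S'}(\alpha_{l-1})\le W_{S'}(\alpha_l)$, and likewise for $S''$. Hence
\[
C_S=\Phi C_{S'}\Phi^*+C_{S''}\le\Phi W_{S'}(\alpha_l)\Phi^*+W_{S''}(\alpha_l)=W_S(\alpha_l).
\]

Let $g_m$ be the decreasing limit of $\|\Psi(n,m)A_m^{1/2}\|_2^2$ as $n\to\infty$. Then $g_m=g_0\circ\tau^m$. Lemma \ref{lem:grid}, (\ref{merge}), and (\ref{psi}) applied conditionally on the grid give
\[
\E g_0=\E\Big[2^{-l}\sum_{m\in S_l}g_m\Big]\le2^{-l}\,\E\tr W_{S_l}(\alpha_l)\le\psi(2^{(1-\theta)l}).
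\]
Letting $l\to\infty$, we get $g_m=0$ for all $m$ almost surely.

\emph{Step 2: stability for random gains.} Put $\beta_k=\alpha_{\ell(0,k)}$ for $k\ge0$. For $m\ge0$, define $Q_m\ge0$ by
\[
\langle Q_mx,x\rangle=\lim_{n\to\infty}\|J_n(\beta_n)\cdots J_m(\beta_m)x\|^2.
\]
Then $Q_m=J_m(\beta_m)Q_{m+1}J_m(\beta_m)$. Fix $l$, and let $n=n_l$ be the first integer to the right of $S_l$. For $0\le m<n\le k$ we have $\ell(m,k)=\ell(0,k)$. So $g_m=0$ gives
\[
Q_n\Psi(n,m)A_m=0,\quad0\le m<n.
\]
We deduce by downward induction on $m$ that $Q_nA_m=0$. Suppose that $Q_nA_k=0$ for $m<k<n$. Since $J_k(\alpha)=I-\alpha A_kJ_k(\alpha)$, we have $Q_nJ_k(\alpha)=Q_n$ for these $k$ and every $\alpha$. The last display then reads $Q_nA_mJ_m(1)=0$, and $J_m(1)$ is invertible.

It follows that $Q_0=\dots=Q_n$. Since $n_l\to\infty$, we obtain $Q_m=Q_0$ and $Q_0A_m=0$ for all $m\ge0$. The ergodic theorem gives $Q_0R=0$. As $R$ has dense range, $Q_0=0$. Thus $\{A_k\}$ is almost surely $\beta$-stable.

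\emph{Step 3: return to the given gains.} By Fubini's theorem, almost every realization of $\{A_k\}$ is $\beta$-stable for almost every grid. Fix such a realization and a path of finite $a$-action. Since $2^{\ell(0,k)}\ge k+1$, we have $\beta_k\le a_k$. Choose $l_0$ with $k+1\le2^{l_0}<2(k+1)$. From $\P(\ell(0,k)>l)=\P(n_l\le k)\le k2^{-l}$ and $\theta<1$,
\[
\E[\beta_k^{-1}]\le2^{\theta l_0}+\sum_{l\ge l_0}2^{\theta(l+1)}k2^{-l}\le C_\theta\,a_k^{-1}.
\]
So the $\beta$-action of the path has finite mean over the grid. Hence there is a grid for which this action is finite and $\{A_k\}$ is $\beta$-stable. By Lemma \ref{lem:action} the path tends to $0$. The path was arbitrary, so $\{A_k\}$ is $a$-stable.

\textbf{Case 2: $\theta=1$.} Take $a_0=1$ and $a_k=2^{-l}$ for $2^l\le k<2^{l+1}$. Let $B_l$, $M_l$, $U$ and $V$ be as in Lemma \ref{lem:comp}. We write $1$-stable for stability with all gains equal to $1$.

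\emph{Step 1: $\{M_l\}$ is almost surely $1$-stable.} For $l\le n$, put $F(n,l)=\E\tr[V(n,l)M_lV^*(n,l)]$. We have
\[
(I+M_l)^{-1}M_l(I+M_l)^{-1}\le M_l,\qquad\E_{l+1}M_l=M_{l+1},
\]
and $V(n,l+1)$ is $\mathscr G_{l+1}$-measurable. Therefore $F(n,l)\le F(n,l+1)$ for $l<n$. Applying (\ref{psi}) to $M_l,\dots,M_{n-1}$ with $\alpha=1$ gives
\[
F(n,l)\le\frac1{n-l}\sum_{m=l}^{n-1}F(n,m)\le\psi(n-l).
\]
Let $Q_l$ be the decreasing strong limit of $V^*(n,l)V(n,l)$. Letting $n\to\infty$ yields $Q_lM_l=0$ almost surely. Hence $Q_{l+1}=(I+M_l)Q_l(I+M_l)=Q_l$, and $Q_0M_l=0$ for all $l$. By the mean ergodic theorem, $\E\|M_l-R\|_2^2\to0$. So $Q_0R=0$, and all $Q_l$ vanish.

\emph{Step 2: $\{B_l\}$ is almost surely $1$-stable.} For $m\le l$ we have $U(n,m)=U(n,l)U(l,m)$. By Step 1,
\[
\sup_{\|x\|\le1}\lim_{n\to\infty}\|U(n,m)x\|^2\le\liminf_{n\to\infty}\|U(n,l)-V(n,l)\|_2^2\quad\text{a.s.}
\]
By Fatou's lemma and Lemma \ref{lem:comp}, the mean of the right side tends to $0$ as $l\to\infty$. The left side does not depend on $l$, so it vanishes almost surely.

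\emph{Step 3: $1$-stability of $\{B_l\}$ implies $a$-stability of $\{A_k\}$.} Let $x_{k+1}=J_k(a_k)x_k$ for $k\ge m$. For $2^l\ge m$, with $k$ running over $[2^l,2^{l+1})$, put
\[
G_lx=\big(2^{-l/2}A_k^{1/2}x\big)_k,\qquad u_l=-\big(2^{-l/2}A_k^{1/2}x_{k+1}\big)_k.
\]
Then $G_l^*G_l=B_l$, $\|G_l\|\le1$ and $x_{2^{l+1}}=x_{2^l}+G_l^*u_l$. By (\ref{energy}), $\sum_l\|u_l\|^2<\infty$. Each difference $x_{2^{l+1}}-x_{k+1}$ is $G_l^*$ applied to a truncation of $u_l$, so its norm is at most $\|u_l\|$. Consequently $\|G_lx_{2^{l+1}}\|\le2\|u_l\|$. Thus $\{x_{2^l}\}$ has finite $1$-action for $\{B_l\}$, and it tends to $0$ by Lemma \ref{lem:action}. Since $\|x_k\|$ is nonincreasing, $x_k\to0$. \hfill$\square$

\vskip2mm
\emph{Proof of Theorem \ref{thm:net}.}
\emph{Step 1: AMS data.} The set $\{A:0\le A\le\rho^2I\}$ is a Polish space in the strong operator topology. Let $F$ be the set of sequences in it with two properties: their Ces\`aro means have a strong limit $R$; and they are $a$-stable if $R>0$ and $\tr R<\infty$. This set is Borel. Indeed, the limits can be tested on a countable dense set, and $R>0$ means that $(I+nR)^{-1}\to0$ strongly. It is shift-invariant by Lemma \ref{lem:action}, because $a(k+1)\asymp a(k)$.

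By the ergodic theorem and Theorem \ref{thm:core}, $F$ has full measure for every stationary ergodic law. By the ergodic decomposition, $\bar\nu(F)=1$ for the stationary mean $\bar\nu$ of $\{A(k)\}$. As $F$ is invariant, the definition of $\bar\nu$ gives $\P(\{A(k)\}\in F)=1$. So $R$ exists, and under the hypotheses $\{A(k)\}$ is almost surely $a$-stable.

\emph{Step 2: the homogeneous equation.} The errors $e_i(k)=f_i(k)-f_0$ satisfy
\[
e(k+1)=T(k)e(k)+a(k)\big(H_i^*(k)v_i(k)\big)_i,
\]
where, with $[w_{ij}]=I-2b(k)\mathcal L_\G$,
\[
(T(k)e)_i=\tfrac12\big(I-2a(k)H_i^*(k)H_i(k)\big)e_i+\tfrac12\sum_jw_{ij}e_j.
\]
Choose $k_0$ so that, for $k\ge k_0$, $2a(k)\rho^2\le1$ and $[w_{ij}]$ is stochastic with $w_{ii}\ge1/2$. For such $k$, omitting the time index,
\begin{align*}
\|(I-2aH_i^*H_i)e_i\|^2&\le\|e_i\|^2-2a\|H_ie_i\|^2,\\
\Big\|\sum_jw_{ij}e_j\Big\|^2&=\sum_jw_{ij}\|e_j\|^2-\sum_{j<j'}w_{ij}w_{ij'}\|e_j-e_{j'}\|^2\\
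&\le\sum_jw_{ij}\|e_j\|^2-b\sum_ja_{ij}\|e_i-e_j\|^2.
\end{align*}
By strong connectivity there is a probability vector $\pi$ with positive entries and $\pi^T\mathcal L_\G=0$. Put $\|e\|_\pi^2=\sum_i\pi_i\|e_i\|^2$. Convexity gives
\begin{equation}\label{diss}
\|Te\|_\pi^2\le\|e\|_\pi^2-a\sum_i\pi_i\|H_ie_i\|^2-\frac b2\sum_{i,j}\pi_ia_{ij}\|e_i-e_j\|^2.
\end{equation}

Fix an $a$-stable realization and any solution of $x(k+1)=T(k)x(k)$, $k\ge n\ge k_0$. Put $z_k=\sum_i\pi_ix_i(k)$. By (\ref{diss}), Condition \ref{c2} and connectivity,
\begin{equation}\label{sums}
\sum_ka(k)\sum_i\big(\|H_i(k)x_i(k)\|^2+\|x_i(k)-z_k\|^2\big)<\infty.
\end{equation}
We have $z_{k+1}=z_k+H^*(k)u_k$ with $u_k=-a(k)(\pi_iH_i(k)x_i(k))_i$, and
\[
\|H_i(k)z_{k+1}\|\le\|H_i(k)x_i(k)\|+\rho\|x_i(k)-z_k\|+\rho^2\|u_k\|.
\]
So $\{z_k\}$ has finite $a$-action, and $z_k\to0$. Since $\sum_ka(k)=\infty$, (\ref{sums}) then gives $\liminf_k\|x(k)\|_\pi=0$. The norm is nonincreasing, so $x(k)\to0$.

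\emph{Step 3: the noise.} Fix $n\ge k_0$ and write $e(k)=x(k)+\xi(k)$, where $x$ is the homogeneous solution with $x(n)=e(n)$. By Step 2, $x(k)\to0$ almost surely. It also converges in mean square, since $\|x(k)\|_\pi\le\|e(n)\|_\pi$. We have $\xi(n)=0$, and Assumption \ref{as2} and (\ref{diss}) give
\[
\E\big[\|\xi(k+1)\|_\pi^2\,\big|\,\F(k)\big]\le\|\xi(k)\|_\pi^2+\rho^2a^2(k)\,\E\big[\|v(k)\|^2\,\big|\,\F(k)\big].
\]
Hence $\E\|\xi(k)\|_\pi^2\le\epsilon_n:=\rho^2\beta_v\sum_{j\ge n}a^2(j)$. The last terms in the display are almost surely summable, so $\|\xi(k)\|_\pi^2$ converges almost surely by the Robbins--Siegmund theorem (\cite{RSi}). Using Fatou's lemma, both $\limsup_k\E\|e(k)\|_\pi^2$ and $\E[\limsup_k\|e(k)\|_\pi^2]$ are at most $\epsilon_n$. Finally, $\epsilon_n\to0$. \hfill$\square$

\vskip2mm
\emph{Proof of Theorem \ref{thm:iff}.}
Theorem \ref{thm:net} shows that I implies II. If $Rf_0=0$ for some $f_0\ne0$, take $H_i(k)=(R/N)^{1/2}$. The noise-free estimates then stay at $0$. It remains to treat $R>0$ with $\tr R=\infty$.

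\emph{Step 1: auxiliary operators.} With $n(\eta)$ from Lemma \ref{lem:stage}, define $t_0=0$ and, for $l\ge1$,
\[
\eta_l=\frac{4^{-l}}{t_{l-1}+1},\qquad t_l=t_{l-1}+n(\eta_l)+1.
\]
Then let $L_l$, $\zeta^l_k$ and $h^l_k$ be given by Lemma \ref{lem:stage} for $\eta=\eta_l$ and $T=t_{l+1}-t_{l-1}$. Put
\[
\W_0=\mathbb R,\qquad\W_l=\W_{l-1}\otimes\mathbb R^{L_l},\qquad\W=\bigoplus_{l\ge0}\W_l.
\]
We identify $\W_{l-1}\oplus\W_l$ with $\W_{l-1}\otimes(\mathbb R\oplus\mathbb R^{L_l})$.

Let $\varphi_l(k)$ be a stationary Markov chain on $\mathbb Z/L_l\mathbb Z$ that advances by one at each step, except that with a small positive probability it is resampled uniformly. Define isometries $\Gamma_l(k):\W_{l-1}\to\W$ and operators on $\W$ by
\[
\Gamma_l(k)w=w\otimes h^l_{\varphi_l(k)},\qquad G(k)=\big(2^{-l/2}\Gamma_l^*(k)\big)_{l\ge1},\qquad A^\circ(k)=G^*(k)G(k).
\]
Then $A^\circ(k)=\sum_l2^{-l}\Gamma_l(k)\Gamma_l^*(k)$ is compact, and $0\le A^\circ(k)\le I$.

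\emph{Step 2: an embedding with mean $R$.} Let $\mathcal B$ be a union of orthonormal bases of the $\W_l$. Below we choose an orthonormal family $\{e_n\}$ in $\X$, a partition of its indices into finite sets $N_w$, $w\in\mathcal B$, and a probability vector $(\kappa_n)_{n\in N_w}$ on each set.

For $w\in\mathcal B$, let $\Theta(0)w=\pm e_n$, where $n\in N_w$ has probability $\kappa_n$ and the sign is fair. At each step $\Theta(k)w$ keeps its value, except that with a small positive probability it is resampled from this law. All these chains and the $\varphi_l$ are independent. This defines isometries $\Theta(k):\W\to\X$. Put $P(k)=\Theta(k)\Theta^*(k)$ and
\[
\tilde A(k)=\Theta(k)A^\circ(k)\Theta^*(k)+(I-P(k))X(I-P(k)),
\]
with a deterministic $X\ge0$ to be chosen. Because of the signs, $D=\E[\Theta(k)A^\circ(k)\Theta^*(k)]$ is diagonal in $\{e_n\}$, with entries $0\le D_n\le\kappa_n$. We now arrange that $\E\tilde A(k)=R$.

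If $R$ is compact, let $\{e_n\}$ be an eigenbasis, with eigenvalues $r_n>0$. Since $\sum_nr_n=\infty$, we can choose the partition so that $\sum_{n\in N_w}r_n\ge2\max\{1,\|R\|\}$ for all $w$. Take $\kappa_n$ proportional to $r_n$ on $N_w$, so that $\kappa_n\le\min\{r_n,1\}/2$. Let $X$ be diagonal with entries $(r_n-D_n)/(1-\kappa_n)\in[0,2r_n]$. Then $\E\tilde A(k)=R$, and $\tilde A(k)$ is compact.

If $R$ is not compact, its spectral subspace $\X_1$ for $[\varepsilon,\infty)$ is infinite-dimensional for some $\varepsilon>0$. Let $\{e_n\}$ be an orthonormal basis of $\X_1$, and take $|N_w|=q$ and $\kappa_n=1/q$. On $\X_1$ we have $\E P(k)=I/q$ and $\|D\|\le1/q$. The linear map $\Lambda(Y)=\E[(I-P(k))Y(I-P(k))]$ on the self-adjoint operators of $\X_1$ satisfies $\|\Lambda(Y)-Y\|\le3\|Y\|/q$. For large $q$, the operator $\Lambda^{-1}(R|_{\X_1}-D)$ is therefore within $\varepsilon$ of $R|_{\X_1}$, and so is positive. Let $X$ be this operator on $\X_1$, and $X=R$ on $\X_1^\perp$. Again $\E\tilde A(k)=R$.

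\emph{Step 3: a path that does not vanish.} Let $\Omega_0$ be the event that, for every $l$, neither $\varphi_l$ nor any chain attached to $\mathcal B\cap\W_l$ is resampled up to time $t_{l+1}$. Choose the resampling probabilities so small that $\P(\Omega_0)\ge1/2$. They do not affect Step 2. We work on $\Omega_0$.

Let $x^l_j$, $u^l_j$ and $\bar x^l$ be the objects of Lemma \ref{lem:stage} for the sequence $\zeta^l$ shifted by $\varphi_l(t_{l-1})$. The conclusions of that lemma depend only on the inner products of the $\zeta^l_k$, so the shift preserves them. Put $w_0=1$, $w_l=w_{l-1}\otimes\bar x^l\in\W_l$, and
\[
z_{t_{l-1}+j}=w_{l-1}\otimes x^l_j,\quad0\le j\le n(\eta_l).
\]
Then $\|z_k\|\le1$, $z_{t_l}=w_l$, and $\|w_l\|^2\ge\prod_{i\ge1}(1-3\cdot4^{-i})>0$.

Consider the steps $k=t_{l-1}+j$ with $0\le j\le n(\eta_l)$. For $j<n(\eta_l)$,
\[
z_{k+1}-z_k=-u^l_j\,\Gamma_l(k)w_{l-1}=G^*(k)\hat u_k,\qquad\|\hat u_k\|^2\le2^l(u^l_j)^2,
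\]
and we take $d_k=0$. In the last step we take $\hat u_k=0$, and then $\|d_k\|\le\eta_l$. Over these steps,
\[
\sum_k(k+1)\|\hat u_k\|^2\le2^l(t_{l-1}+1)\,2\eta_l=2^{1-l}.
\]
Since $z_{k+1}\in\W_{l-1}\oplus\W_l$, only three values of $i$ contribute to $\sum_k\|\Gamma_i^*(k)z_{k+1}\|^2$.
\begin{itemize}
\item For $i=l$, all terms but the last vanish, because $x^l_{j+1}\perp h^l_{\varphi_l(k)}$. The last is at most $\eta_l$ by (\ref{stage}).
\item For $i=l+1$, each term is at most $\eta_{l+1}$. The sum is at most $t_l\eta_{l+1}\le4^{-l-1}$.
\item For $i=l-1\ge1$, the $\W_{l-1}$-component of $z_{k+1}$ is $c\,w_{l-2}\otimes\bar x^{l-1}$ with $|c|\le1$. Each term is at most $\langle\zeta^{l-1}_{\varphi_{l-1}(k)},\bar x^{l-1}\rangle^2$, and the sum is at most $\eta_{l-1}$ by (\ref{stage}).
\end{itemize}
Summing over $l$, we obtain
\begin{equation}\label{fin}
\sum_{k\ge0}\big(\|G(k)z_{k+1}\|^2+(k+1)\|\hat u_k\|^2+\|d_k\|\big)<\infty.
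\end{equation}
For $k<t_l$ we have $\Theta(k)=\Theta(0)$ on $\W_{l-1}\oplus\W_l$. So the path $\Theta(0)z_k$ satisfies (\ref{fin}) with $G(k)$ replaced by $\big(G(k)\Theta^*(k),\,X^{1/2}(I-P(k))\big)$, whose Gram operator is $\tilde A(k)$. By Lemma \ref{lem:action}, on $\Omega_0$ the sequence $\{\tilde A(k)\}$ is not $a'$-stable for any gains with $c/(k+1)\le a'_k\le C$, where $c,C>0$.

\emph{Step 4: the algorithm.} Let $\chi_k$ be i.i.d., uniform on $[1/2,3/2]$, and independent of everything else. Put $H_i(k)=(\chi_k\tilde A(k)/N)^{1/2}$ for all $i$. This sequence is bounded and $\E[A(0)]=R$. It is a function of countably many independent stationary mixing sequences, so it is stationary and mixing. With zero noise and zero initial values, all nodes have the same error, and
\[
e(k+1)=(I-a'_k\tilde A(k))e(k),\qquad e(0)=-f_0,\qquad a'_k=\chi_ka(k)/N.
\]
The operator $\tilde A(k)$ has at most countably many eigenvalues, and $\chi_k$ has a density. So almost surely every factor is injective and, being self-adjoint, has dense range. The factors are contractions for large $k$.

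Suppose that, at such an outcome, $e(k)\to0$ for all $f_0$ in a fixed orthonormal basis. The products started at any time $m$ then tend to $0$ on a dense set, hence everywhere. By Lemma \ref{lem:action} and Step 3, this cannot happen on $\Omega_0$. So for some basis vector $f_0$, the limit of $\|e(k)\|$ is positive with positive probability. \hfill$\square$

\vskip2mm
\emph{Proof of Corollary \ref{cor}.}
The operator $A(k)$ is a continuous function of the inputs, and $\tr A(k)\le N\sup_xK(x,x)$. So Assumption \ref{as1} holds. Under the stationary mean, the Ces\`aro means of $A(k)$ converge almost surely to the operator $R$ with $\langle Rf,f\rangle=\sum_i\int f^2\,\mathrm d\varrho_i$. This event is shift-invariant, so it also has probability one under the actual law. We have $\tr R\le N\sup_xK(x,x)$, and $R>0$ by (\ref{ident}). Theorem \ref{thm:net} gives consistency, and $|f(x)|\le K(x,x)^{1/2}\|f\|$ gives uniform convergence. If the inputs are stationary and $f\ne0$ violates (\ref{ident}), then $f(x_i(k))=0$ for all $i,k$ almost surely. So $f_0$ and $f_0+f$ produce the same data. \hfill$\square$

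\section{Proof of the Lemma in Section 3}

\emph{Proof of Lemma \ref{lem:action}.}
If $x_{k+1}=J_k(a_k)x_k$, then $x_{k+1}=x_k+H_k^*u_k$ with $u_k=-a_kH_kx_{k+1}$, and
\begin{equation}\label{energy}
\|x_k\|^2\ge\|x_{k+1}\|^2+2a_k\|H_kx_{k+1}\|^2.
\end{equation}
So this path has finite action, and (ii) implies (i). Next let $x_{k+1}=(I-a_kA_k)x_k$ with $a_k\|A_k\|\le1$, and take $u_k=-a_kH_kx_k$. Then $\|x_k\|^2\ge\|x_{k+1}\|^2+a_k\|H_kx_k\|^2$ and $\|H_kx_{k+1}\|\le\|H_kx_k\|$. So (ii) implies (iii).

For the converses we use two inequalities, in which the index $k$ is omitted. If $y^+=J(a)(y+H^*w)$, then
\[
\|y^+\|^2-\|y\|^2\le2\langle y^+,y^+-y\rangle=2\langle Hy^+,w-aHy^+\rangle\le\|w\|^2/a.
\]
If $y^+=(I-aA)y+H^*w$ and $a\|A\|\le1$, then
\[
\|y^+\|^2-\|y\|^2\le2\langle Hy,w-aHy\rangle+\|w-aHy\|^2/a=\|w\|^2/a-a\|Hy\|^2.
\]

Assume (i), and let $\{z_k\}$ satisfy (\ref{action}). With $w_k=u_k+a_kH_kz_{k+1}$, we have $z_{k+1}=J_k(a_k)(z_k+H_k^*w_k+d_k)$ and $\sum_k\|w_k\|^2/a_k<\infty$. Fix a large $m$, and let $x_m=z_m$, $x_{k+1}=J_k(a_k)x_k$ and $y_k=z_k-x_k$. The first inequality gives
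\[
\|y_{k+1}\|\le\big(\|y_k\|^2+\|w_k\|^2/a_k\big)^{1/2}+\|d_k\|.
\]
By induction,
\[
\sup_{n\ge m}\|z_n-x_n\|\le\Big(\sum_{k\ge m}\frac{\|w_k\|^2}{a_k}\Big)^{1/2}+\sum_{k\ge m}\|d_k\|.
\]
Since $x_n\to0$ and the right side vanishes as $m\to\infty$, we get $z_n\to0$.

Assume (iii). Now $z_{k+1}=(I-a_kA_k)z_k+H_k^*w'_k+d_k$ with $w'_k=u_k+a_kH_kz_k$. For $k\ge k_0$ we have $\|w'_k\|\le\|w_k\|+\|u_k\|+\sqrt{a_k}\,\|d_k\|$, so $\sum_k\|w'_k\|^2/a_k<\infty$. The same argument with the second inequality gives $z_n\to0$.

Finally, the paths of finite action are the same for $a$ and $a'$ if $a_k\asymp a'_k$. \hfill$\square$

\section{Key Lemmas}

\begin{lemma}\label{lem:mono}
Let $A_m\ge0$ for $m\in S=[p,q)$. For $\alpha\ge0$ put
\[
\Phi_\alpha(q,m)=J_{q-1}(\alpha)\cdots J_m(\alpha),\qquad W_S(\alpha)=\sum_{m\in S}\Phi_\alpha(q,m)A_m\Phi_\alpha^*(q,m).
\]
Then $W_S(\alpha)\le W_S(\alpha')$ for $0\le\alpha'\le\alpha$, and $2\alpha W_S(\alpha)\le I$. Suppose also that the $A_m$ are random, with a common mean $R$ of finite trace and eigenvalues $r_i$. Then, for $\alpha>0$,
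\begin{equation}\label{psi}
\frac1{|S|}\E\tr W_S(\alpha)\le\psi(\alpha|S|),\qquad\psi(t):=\sum_i\min\Big\{r_i,\frac1{2t}\Big\},
\end{equation}
and $\psi(t)\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Fix $y$, and put $y_q=y$, $y_m=J_m(\alpha)y_{m+1}$ and $s_m=A_m^{1/2}y_m$. Then $\langle W_S(\alpha)y,y\rangle=\sum_m\|s_m\|^2$ and $y_{m+1}=y_m+\alpha A_m^{1/2}s_m$. Hence $\|y_{m+1}\|^2\ge\|y_m\|^2+2\alpha\|s_m\|^2$, which gives $2\alpha W_S(\alpha)\le I$.

Define $y'_m$ and $s'_m$ in the same way from $y$ and $\alpha'<\alpha$. Then
\begin{align*}
\|y_{m+1}-y'_{m+1}\|^2-\|y_m-y'_m\|^2&\ge2\langle s_m-s'_m,\alpha s_m-\alpha's'_m\rangle\\
&=(\alpha+\alpha')\|s_m-s'_m\|^2+(\alpha-\alpha')\big(\|s_m\|^2-\|s'_m\|^2\big).
\end{align*}
The left sides sum to $-\|y_p-y'_p\|^2\le0$. So $\sum_m\|s_m\|^2\le\sum_m\|s'_m\|^2$, which is the monotonicity.

In particular $W_S(\alpha)\le W_S(0)=\sum_mA_m$. Thus $\E W_S(\alpha)$ is bounded by both $|S|R$ and $I/(2\alpha)$. Taking the trace in an eigenbasis of $R$ gives (\ref{psi}). Dominated convergence gives $\psi(t)\to0$.
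\end{proof}

We next define the random grid. Let $\{A_k,k\in\mathbb Z\}$ be stationary. Let $\epsilon_0,\epsilon_1,\dots$ be independent fair bits, independent of $\{A_k\}$, and put $o_l=\sum_{i<l}\epsilon_i2^i$. The \emph{blocks of level $l$} are the intervals
\[
[\,j2^l-o_l,\ (j+1)2^l-o_l),\quad j\in\mathbb Z.
\]
Each block of level $l+1$ is the union of two blocks of level $l$. Let $S_l=[-o_l,n_l)$ be the block containing $0$. Then $n_l$ is uniform on $\{1,\dots,2^l\}$, and $n_l\uparrow\infty$ almost surely. Let $\tau$ be the shift that replaces $A_k$ by $A_{k+1}$ and translates every block by $-1$. It adds one to each $o_l$ modulo $2^l$, so it preserves the joint law of the data and the grid.

\begin{lemma}\label{lem:grid}
There are $\sigma$-algebras $\mathscr G_0\supseteq\mathscr G_1\supseteq\cdots$ such that every integrable function $Z$ of the data and the grid satisfies
\[
\E_lZ:=\E[Z|\mathscr G_l]=2^{-l}\sum_{m\in S_l}Z\circ\tau^m.
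\]
\end{lemma}

\begin{proof}
Let $\tau_l=\tau$ on $\{o_l<2^l-1\}$, and $\tau_l=\tau^{1-2^l}$ on $\{o_l=2^l-1\}$. This is a measure-preserving bijection of order $2^l$, and the orbit of an outcome $\omega$ is $\{\tau^m\omega:m\in S_l\}$. Averaging over the orbit is the conditional expectation on the $\sigma$-algebra $\mathscr G_l$ of $\tau_l$-invariant events. Each orbit of $\tau_l$ lies in an orbit of $\tau_{l+1}$, so $\mathscr G_{l+1}\subseteq\mathscr G_l$.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $\{A_k,k\in\mathbb Z\}$ be stationary, with $0\le A_k\le I$ and $\E\tr A_0<\infty$. Put
\[
B_l=2^{-l}\sum_{2^l\le k<2^{l+1}}A_k,\qquad M_l=\E_lA_0=2^{-l}\sum_{k\in S_l}A_k,
\]
\[
U(n,l)=(I+B_{n-1})^{-1}\cdots(I+B_l)^{-1},\qquad V(n,l)=(I+M_{n-1})^{-1}\cdots(I+M_l)^{-1},
\]
where empty products are $I$. Then
\[
\lim_{l\to\infty}\sup_{n\ge l}\E\|U(n,l)-V(n,l)\|_2^2=0.
\]
\end{lemma}

\begin{proof}
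Write $\|Z\|_{L^2}=(\E\|Z\|_2^2)^{1/2}$, and let $C$ denote absolute constants.

\emph{Step 1: spectral estimates.} We have $\|A_0\|_2^2\le\tr A_0$. By Herglotz's theorem there is a finite measure $\sigma$ on $[-\pi,\pi]$ such that, for finite real combinations,
\[
\Big\|\sum_kc_kA_k\Big\|_{L^2}^2=\int\Big|\sum_kc_k\mathrm e^{\mathrm ikt}\Big|^2\mathrm d\sigma(t).
\]
We call $\sum_kc_k\mathrm e^{\mathrm ikt}$ the symbol of the combination. Given the grid, $B_l$ and $M_l$ are averages over $2^l$ consecutive times within distance $2^{l+1}$ of the origin. So each of their symbols $\phi\in\{\hat B_l,\hat M_l\}$ satisfies
\[
|\phi(t)|\le C\min\{1,(2^l|t|)^{-1}\},\qquad|\phi(t)-1|\le C\min\{1,2^l|t|\}.
\]
Put $\mu_l(t)=\min\{2^l|t|,(2^l|t|)^{-1}\}$ and $\delta_l^2=\int\mu_l^{1/2}\,\mathrm d\sigma$. Then
\[
\sum_l\delta_l^2<\infty,\qquad\delta_i\le2^{|i-l|/4}\delta_l.
\]
Let $p\le q$. By Lemma \ref{lem:grid}, the symbols of $\E_q(B_p-M_p)$ and of $B_q-\E_pB_q$ are $\hat M_q(\hat B_p-1)$ and $\hat B_q(1-\hat M_p)$. Both are bounded in modulus by $C\min\{2^{p-q},\mu_p\}\le C2^{-3(q-p)/4}\mu_p^{1/4}$. The symbols of $B_p-M_p$ and $M_p-M_{p+1}$ are bounded by $C\mu_p\le C\mu_p^{1/4}$. Therefore
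\begin{align}
\|\E_q(B_p-M_p)\|_{L^2}+\|B_q-\E_pB_q\|_{L^2}&\le C2^{-3(q-p)/4}\delta_p,\label{orth1}\\
\|B_p-M_p\|_{L^2}+\|M_p-M_{p+1}\|_{L^2}&\le C\delta_p.\label{orth2}
\end{align}
It follows that, for $j\ge l$,
\begin{equation}\label{osc}
\Sigma(l,j):=\sum_{i\ge l}\big(\|B_i-\E_jB_i\|_{L^2}+\|M_i-\E_jM_i\|_{L^2}\big)\le C(j-l+1)2^{(j-l)/4}\delta_l.
\end{equation}
Indeed, for $i\ge j$ we have $\E_jM_i=M_i$, and these terms sum to at most $C\delta_j$ by (\ref{orth1}). For $l\le i<j$, we use that $\E_j$ is an orthogonal projection fixing $M_j$. By (\ref{orth2}), the $i$-th term is at most
\[
\|B_i-M_j\|_{L^2}+\|M_i-M_j\|_{L^2}\le C\sum_{p=i}^{j-1}\delta_p\le C2^{(j-l)/4}\delta_l.
\]

\emph{Step 2: a backward recursion.} Fix $n$. Put $Y_l=U(n,l)-V(n,l)$ and $\Delta_l=B_l-M_l$, and for $l<n$ put $Z_l=U^*(n,l)Y_{l+1}$. Then $Y_n=0$ and
\[
Y_l=\big(Y_{l+1}-U(n,l)\Delta_l\big)(I+M_l)^{-1}.
\]
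Hence each $Y_l$ has finite $L^2$ norm, and
\begin{equation}\label{back}
\|Y_l\|_{L^2}^2\le\|Y_{l+1}\|_{L^2}^2-2\,\E\langle Z_l,\Delta_l\rangle_2+\|\Delta_l\|_{L^2}^2.
\end{equation}
For positive operators, $\|(I+B)^{-1}-(I+B')^{-1}\|_2\le\|B-B'\|_2$. Replace every $B_i$ and $M_i$ in the definition of $Z_l$ by $\E_jB_i$ and $\E_jM_i$. The result is $\mathscr G_j$-measurable. All factors are contractions and $\|Y_{l+1}\|\le2$, so by telescoping the result is within $3\Sigma(l,j)$ of $Z_l$ in $L^2$. Thus
\[
\|Z_l-\E_jZ_l\|_{L^2}\le3\Sigma(l,j).
\]
By (\ref{orth1}), $\Delta_l=(\Delta_l-\E_l\Delta_l)+\sum_{j\ge l}(\E_j-\E_{j+1})\Delta_l$ in $L^2$. The first term is orthogonal to $\E_lZ_l$, and the $j$-th summand is orthogonal to $\E_{j+1}Z_l$. Using (\ref{orth1})--(\ref{osc}),
\begin{align*}
|\E\langle Z_l,\Delta_l\rangle_2|&\le3\Sigma(l,l)\|\Delta_l\|_{L^2}+3\sum_{j\ge l}\Sigma(l,j+1)\|\E_j\Delta_l\|_{L^2}\\
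&\le C\delta_l^2\sum_{r\ge0}(r+2)2^{-r/2}.
\end{align*}
Summing (\ref{back}) gives $\|Y_l\|_{L^2}^2\le C\sum_{i\ge l}\delta_i^2$, uniformly in $n$.
\end{proof}

\begin{lemma}\label{lem:stage}
For each $\eta\in(0,1)$ there is an integer $n=n(\eta)\ge1$ with the following property. For every integer $T\ge n$ there are an integer $L$ and unit vectors $\zeta_k\in\mathbb R^L$, $k\in\mathbb Z/L\mathbb Z$, whose inner products $\langle\zeta_j,\zeta_k\rangle$ depend only on $j-k$, such that the following holds. In $\mathbb R\oplus\mathbb R^L$ put
\[
h_k=(\sqrt\eta,\sqrt{1-\eta}\,\zeta_k),\qquad x_0=(1,0),\qquad u_k=\langle x_k,h_k\rangle,\qquad x_{k+1}=x_k-u_kh_k,
\]
and write $x_n=(c,\bar x)$. Then
\begin{equation}\label{stage}
\sum_{k<n}(k+1)u_k^2\le2\eta,\qquad|c|\le\eta,\qquad\sum_{k=n}^T\langle\zeta_k,\bar x\rangle^2\le\eta,\qquad1-3\eta\le\|\bar x\|^2\le1.
\end{equation}
\end{lemma}

\begin{proof}
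Choose $m$ with $\mathsf h:=\sum_{j=1}^m1/j\ge2\eta^{-4}$. Put $p_j=1/(j\mathsf h)$ for $1\le j\le m$, and $p_j=0$ for $j>m$. For $k\ge0$ let
\[
g_k=\sum_{j>k}p_j=\sum_{j=1}^m(p_j-p_{j+1})\max\{j-k,0\}.
\]
Take $L=T+m$. For $0\le k\le T$ and $j\le m$, the number $\max\{j-k,0\}$ is the inner product of the indicators of the arcs $[0,j)$ and $[k,k+j)$ in $\mathbb Z/L\mathbb Z$. Combine the Gram matrices of the arcs of length $j$ with the weights $p_j-p_{j+1}\ge0$. This gives a positive semidefinite circulant matrix with diagonal $g_0=1$. Let $\zeta_k$ be the columns of its square root. Then $\langle\zeta_j,\zeta_{j+k}\rangle=g_k$ for $0\le k\le T$.

The relation $\langle x_{k+1},h_k\rangle=0$ reads
\[
\sum_{j=0}^ku_j\big(\eta+(1-\eta)g_{k-j}\big)=\sqrt\eta,\quad0\le k\le T.
\]
With $p(z)=\sum_jp_jz^j$, we have $\sum_kg_kz^k=(1-p(z))/(1-z)$. So $u_0,\dots,u_T$ are the first Taylor coefficients of
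\[
u(z)=\frac{\sqrt\eta}{1-(1-\eta)p(z)},
\]
which does not depend on $T$. For the rest of the proof, $u_k$ denotes the $k$-th coefficient for all $k$. The coefficients are nonnegative, $u_0=\sqrt\eta$, and $\sum_ku_k=1/\sqrt\eta$. On the unit disc, $|u'|\le\eta^{-3/2}|p'|$. Integrating with respect to area gives
\[
\sum_kku_k^2=\frac1\pi\int_{|z|<1}|u'|^2\le\eta^{-3}\sum_jjp_j^2=\frac{\eta^{-3}}{\mathsf h}\le\frac\eta2.
\]
Hence $\sum_k(k+1)u_k^2\le u_0^2+2\sum_kku_k^2\le2\eta$.

Next, $c=1-\sqrt\eta\sum_{j<n}u_j$. For $n\le k\le T$, we have $|\langle\zeta_k,\bar x\rangle|\le\sum_{j<n}u_jg_{k-j}$. This vanishes for $k\ge n+m$ and is always at most $\sum_{j>n-m}u_j$. So the third sum in (\ref{stage}) is at most $m(\sum_{j>n-m}u_j)^2$. Both this bound and $c$ tend to $0$ as $n\to\infty$, independently of $T$. Choose $n$ so that both are at most $\eta$. Finally, $\|\bar x\|^2=1-\sum_{k<n}u_k^2-c^2\in[1-3\eta,1]$.
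\end{proof}

\end{document}
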